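# THE SECOND STAGE OF THE TWO-STAGE FEASIBLE DIRECTION ALGORITHM AND THE RATE OF CONVERGENCE AT A VERTEX

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Herskovits' two-stage algorithm deflects a descent direction to cope with curved constraints, and he observes that the deflection may be omitted for linear constraints. We ask what is lost by omitting it, when the constraints are linear and the solution is a regular vertex.

Let $0<\mu_1\le\dots\le\mu_n$ be the Lagrange multipliers times the weights of the algorithm. Put $\kappa_j=\mu_{j+1}/\mu_j$ and $\kappa=\kappa_1\cdots\kappa_{n-1}$, and let $N$ be the asymptotic number of iterations that divides the error by $e$. Without the second stage, $N\ge\kappa-1$ for every step rule. With it, $N=O(\kappa_1\cdots\kappa_{n-2}(1+\log\kappa_{n-1}))$, and some initial points attain this order if $n\ge3$ and the last two ratios are large.

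If the linear search parameter is drawn at random with bounded density, and the ratios outgrow every power of $\log\kappa$, then $N$ is asymptotic to an explicit constant times $\log\kappa_1\cdots\log\kappa_{n-1}$. A suitably randomized deflection gives a bound polylogarithmic in $\kappa$, for fixed $n$, with no condition on the ratios. Finally, if exactly one multiplier is nonzero and the second order sufficient condition holds, the second stage improves the error after $k$ iterations from at least $c/k$ to at most $\exp(-c\sqrt k)$.

**Résumé :**

On étudie l'algorithme de Herskovits près d'un sommet régulier, pour des contraintes linéaires. Sans la seconde étape, le coût par chiffre exact est au moins de l'ordre du produit des rapports entre multiplicateurs pondérés consécutifs. Avec elle, le dernier rapport n'intervient que par son logarithme. Il en va de même de tous les rapports s'ils sont assez grands et si le paramètre de la recherche linéaire est tiré au hasard.

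## 1. INTRODUCTION AND PRELIMINARIES

We consider the problem

$$\min f(x)\quad\text{subject to}\quad g_i(x)\le0,\quad i=1,\dots,m,\tag{1.1}$$

where $x\in\mathbb R^n$, $n\ge2$, and the $g_i$ are affine.

The algorithm of Herskovits [1] computes a descent direction $d_0$ and then pushes it into the feasible region by an amount $\rho|d_0|^2$. The push is meant to compensate for curvature, and after his Lemma 3.5 he notes that $\rho=0$ is permissible for linear constraints. Since the push is of second order, one would expect it to have no influence on a linear rate of convergence. We show that every $\rho>0$, however small, can reduce the cost of a correct digit exponentially.

Later versions of the method [2,3] update the weights from multiplier estimates and use second order information, with superlinear convergence as their aim. We do not compete with these. Our subject is the first order method with given weights, for which [1] proves no rate.

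The first stage alone changes each slack by a factor, as do entropic mirror descent and the first order interior point methods of [4]. For entropic methods with bounded steps, Azizian, Iutzeler, Malick and Mertikopoulos [5] find geometric decay of the slacks with positive multipliers, and an error of order $1/k$ when a multiplier vanishes.

The idea of following a long unstable step by many short ones comes from unconstrained optimization. The closest results known to us are the following. Oymak [6] treats two separated scales. Kelner, Marsden, Sharan, Sidford, Valiant and Yuan [7] treat several, by a recursive schedule whose cost is a power of the logarithm of the condition number. Davis, Drusvyatskiy and Jiang [8] reach the error $\exp(-c\sqrt k)$ under fourth order growth by inserting long Polyak steps.

In those works the schedule is designed for the purpose. For a feasible method using $d_0$ no such schedule is available, because long steps leave the feasible region. We find that the second stage makes them feasible, and that the linear search of [1] then produces a recursive schedule by itself. To rule out exceptional trajectories we perturb a parameter at random, in the spirit of smoothed analysis [9].

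The algorithm is recalled in Section 2 and its worst case is studied in Section 3. Section 4 contains the product formula, which is the main result. Zero multipliers are treated in Section 5, and an example is discussed in Section 6.

### NOTATIONS

We write $a_i=\nabla g_i$, $A=[a_1,\dots,a_m]$ and $s_i=-g_i(x)$. A superscript $+$ refers to the next iterate, $\Delta X=X^+-X$, and $\log_+=\max(\log,0)$.

In Sections 3 and 4, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $n$ and on the range of the linear search parameter. The constants in $\lesssim$ and $\asymp$ may depend on all the data. Unless stated otherwise, $o(1)$ tends to zero as the iterates converge, the problem being fixed.

### DEFINITIONS

**Definition 1.1.** A feasible point $x^*$ is a "regular vertex" if exactly $n$ constraints, numbered $1,\dots,n$, are active there and their gradients are linearly independent. We put $\sigma=s_1+\dots+s_n$, so that $\sigma\asymp|x-x^*|$ on the feasible region.

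**Definition 1.2.** Let $x^*$ also be a Kuhn-Tucker point, with multipliers $\lambda_i^*$, and let $r_i(x)>0$ be continuous weights. The "rates" are $\mu_i=r_i(x^*)\lambda_i^*$, numbered so that $\mu_1\le\dots\le\mu_n$. If $\mu_1>0$, the "ratios" are $\kappa_j=\mu_{j+1}/\mu_j$, and $\kappa=\mu_n/\mu_1$ is their product.

**Definition 1.3.** The "costs" $\underline N$ and $\overline N$ of a sequence $x^k\to x^*$ are the lower and upper limits of $k/\log(1/|x^k-x^*|)$.

## 2. STATEMENT OF THE ALGORITHM

Throughout, $f$ is $C^1$ and $x^*$ is a regular vertex and a Kuhn-Tucker point. Let

$$\gamma_k\in[\gamma',\gamma'']\subset(0,1),\qquad \rho>0,\qquad u_k\in[1,B].$$

Except in Theorem 4.2, we take $u_k=1$.

**Step 0:** Choose a strictly feasible $x^0$.

**Step 1:** At $x=x^k$, solve

$$d_0=-(\nabla f+A\lambda_0),\qquad a_i^Td_0=r_i\lambda_{0i}s_i,\quad i=1,\dots,m.\tag{2.1}$$

**Step 2:** With $q=\rho u_k|d_0|^2$, solve

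$$d=-(\nabla f+A\lambda),\qquad a_i^Td=r_i\lambda_is_i-q,\quad i=1,\dots,m.\tag{2.2}$$

**Step 3:** Let $\tau$ be the supremum of the $t$ such that $s_i(x+td)\ge\gamma_ks_i(x)$ for all $i$. Let $t_k$ minimize $f(x+td)$ over $[0,\tau]$.

**Step 4:** Put $x^{k+1}=x+t_kd$ and return to Step 1.

We call the case $\gamma_k=\gamma$, $u_k=1$ the *original algorithm*. Two provisions of [1] have been left out. The first forbids a slack with $\lambda_i<0$ to decrease, which is automatic for affine constraints. The second resets $\rho$ to half of a certain positive bound whenever it exceeds that bound. It acts only finitely often along a sequence tending to $x^*$, and not at all near $x^*$ if $\rho B$ is small.

The matrix $W=A^TA+\operatorname{diag}(r_is_i)$ is positive definite at $x^*$ by regularity, and

$$\lambda_0=-W^{-1}A^T\nabla f,\qquad \lambda=\lambda_0+qW^{-1}(1,\dots,1)^T.\tag{2.3}$$

Thus $\lambda_0$ and $\lambda$ tend to $\lambda^*$ as $x\to x^*$. By (2.2),

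$$s_i(x+td)=s_i(1-t\nu_i),\qquad \nu_i=r_i\lambda_i-q/s_i.\tag{2.4}$$

Put $\nu=\max_i\nu_i$. If $\nu>0$, then $\tau=(1-\gamma_k)/\nu$. The first index attaining the maximum is said to *block*. It does not depend on $\gamma_k$.

The following informal remarks may guide the reader.

- With $q=0$, the constraint of largest rate blocks for ever, however small its slack becomes.
- With $q>0$, constraint $i$ stops blocking when its slack falls below about $q/\mu_i$. A slower constraint then allows a much longer step.
- This step multiplies the faster slacks by large factors, and logarithmically many shorter steps bring each of them down again. The slacks behave like the digits of a counter.

## 3. LOCAL CONVERGENCE

In this section and the next, $\mu_1>0$. We show in turn that:

i) near $x^*$ the algorithm reduces to a simple recursion;

ii) no step rule along $d_0$ has cost below $\kappa-1$;

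iii) the second stage replaces the last ratio by its logarithm;

iv) from the worst initial points, it may do no more than that.

**Lemma 3.1.** *Near $x^*$ the blocking index is at most $n$, and*

$$\mu_1-o(1)\le\nu\le\mu_n+o(1),\qquad t=\frac{1-\gamma_k}{\nu},\qquad \sigma^+\le(1-t\mu_1+o(1))\,\sigma.\tag{3.1}$$

*The algorithm converges to $x^*$ from every strictly feasible point close enough to it, whatever the $\gamma_k$ and $u_k$.*

*Proof.* Since $a_1,\dots,a_n$ is a basis, (2.1) and (2.2) give $|d_0|\asymp\sigma$, $q\asymp\sigma^2$ and $|d|\lesssim\sigma$. We have $\nu_i\le\mu_i+o(1)$ for $i\le n$, with equality for the largest of $s_1,\dots,s_n$, while $\nu_i\le o(1)$ for $i>n$. This proves the claims on $\nu$ and on the blocking index. In particular $\tau$ is bounded above and away from zero. On $[0,\tau]$,

$$\nabla f(x+td)^Td=-\sum_{i\le n}\lambda_i^*a_i^Td+o(\sigma)=-\sum_{i\le n}\lambda_i^*\mu_is_i+o(\sigma)<0,$$

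so $t=\tau$. Summing (2.4) over $i\le n$ gives the last inequality, and hence convergence. ∎

With $T_k=t_0+\dots+t_{k-1}$, it follows that

$$\log(1/\sigma^k)\ge\tfrac12\mu_1T_k-\text{const}.\tag{3.2}$$

From now until the end of Section 4, indices run from $1$ to $n$. Define

$$y_i=\frac{\mu_is_i}{\rho|d_0|^2},\qquad \omega=(1-t\mu_1)^{-2},\qquad z=\sum_{\mu_i>\mu_1}s_i\Big/\sum_{\mu_i=\mu_1}s_i .$$

Since $1-t\mu_1\ge\gamma'-o(1)$, we have $0\le\log\omega\le Ct\mu_1\le C$. Also

$$\nu_i=\mu_i(1-u_k/y_i)+o(1).\tag{3.3}$$

**Lemma 3.2.**

*(a) Along every run converging to $x^*$, $z\to0$. For each $\delta>0$ and all small enough $\delta'$, the set $\mathcal U$ of strictly feasible points with $z\le\delta$, $\sigma\le\delta'$ is invariant.*

*(b) As $\sigma$ and $z$ tend to zero,*

$$y_i^+=(\omega+o(1))\,y_i\,s_i^+/s_i=(\omega+o(1))\,[\,y_i+t\mu_i(u_k-y_i)\,].\tag{3.4}$$

*(c) Let $u_k=1$. Along every run converging to $x^*$, eventually $y_i\ge c$ for all $i$, and $y_i\le C\kappa$ if $\mu_i\ge4\mu_1$.*

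*Proof.* (a) If $\mu_i>\mu_1$, then $\max(1-t\mu_i,0)/(1-t\mu_1)$ is at most some $\vartheta<1$ on the compact range of possible steps. By (2.4) and $q\asymp\sigma^2$, we get $z^+\le\vartheta z+o(1)(1+z)$ as $\sigma\to0$. Both claims follow.

(b) For $i\le n$ we have $a_i^Td_0=\mu_1s_i+o(\sigma)$ and $s_i^+=(1-t\mu_1)s_i+o(\sigma)$. Hence $d_0^+=(1-t\mu_1)d_0+o(\sigma)$, which gives the first equality. By (2.4) and (3.3), $y_is_i^+/s_i$ differs from the bracket by $o(y_i)$. It is at least $\gamma'y_i$, so the relative error is $o(1)$.

(c) If $y_i\le1/2$, then $\nu_i\le-\mu_i+o(1)$, and $y_i$ grows by at least a fixed factor greater than one. If $y_i>1/2$, then $y_i^+\ge\gamma'/3$. This gives the lower bound.

Now let $\mu_i\ge4\mu_1$ and $v=\min(1,t\mu_i)$. Then $t\mu_i\le\kappa v$, and $\omega(1-t\mu_i)\le1-v/2$, because $\omega^{-1}\ge1-v/2$ when $t\mu_i<1$. Therefore $y_i^+\le(1-v/3)y_i+C\kappa v$. As $v$ is bounded away from zero, the upper bound follows. ∎

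**Theorem 3.1.** *Every strictly feasible sequence $x^{k+1}=x^k+t_kd_0(x^k)$, $t_k>0$, converging to $x^*$ has $\underline N\ge\kappa-1$.*

*Proof.* We may assume $\kappa>1$. By (2.4) with $q=0$, the condition $s_n^+>0$ forces $t\le1/\mu_n+o(1)$. Hence $s_1^+\ge(1-1/\kappa-o(1))s_1$. It remains to note that $-\log(1-1/\kappa)\le1/(\kappa-1)$. ∎

**Theorem 3.2.** *Every run of the original algorithm converging to $x^*$ satisfies*

$$\overline N\le C\,\kappa_1\cdots\kappa_{n-2}\,(1+\log\kappa_{n-1}).$$

*Proof.* Let $k$ be large. If $\nu>2\mu_{n-1}$, then $n$ blocks and $s_n^+=\gamma s_n$. Otherwise $t\mu_{n-1}\ge c$, and by Lemma 3.2(c),

$$\Delta\log s_n\le\log(1+t\mu_n/y_n)\le\log(1+C\kappa_{n-1})+t\mu_{n-1}.$$

In both cases

$$\Delta\log s_n\le-c+C(1+\log\kappa_{n-1})\,t\mu_{n-1}.$$

We sum these inequalities, and use (3.2) together with $s_n\gtrsim\sigma^2$, which follows from $y_n\ge c$. The result is

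$$ck\le\Big[2+C(1+\log\kappa_{n-1})\frac{\mu_{n-1}}{\mu_1}\Big]\log(1/\sigma^k)+\text{const}.\qquad∎$$

For $n=2$, the second stage thus reduces the cost from at least $\kappa-1$ to $O(1+\log\kappa)$ on every convergent run. In higher dimension two constraints may block in turn for ever.

**Theorem 3.3.** *There is $K_0=K_0(\gamma)$ with the following property. If $n\ge3$ and $\kappa_{n-2},\kappa_{n-1}\ge K_0$, there are strictly feasible points arbitrarily near $x^*$ from which the original algorithm converges to $x^*$ with*

$$\underline N\ge c\,\kappa_1\cdots\kappa_{n-2}\log\kappa_{n-1}.$$

*Proof.* We use the classical argument of nested intervals. Put $p=n-1$, $R=\kappa_{n-1}$, $\beta=1-\gamma$ and $h=\beta^2\gamma^2/20$. We work in $\mathcal U$, where the iteration map is continuous by (3.1). The sign $\approx$ denotes a relative error that is made as small as needed by taking $K_0$ large, and then $\delta,\delta'$ small.

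Call a *crossing* a continuous path in $\mathcal U$ on which $y_n\le1-\beta/2$ and the range of $y_p$ is exactly $[1+h^2,1+h]$. Crossings exist: fix $s_1$ small, put $s_i=s_1^3$ for $i\ne1,p$, let $s_p$ run from $s_1^3$ to $s_1^{3/2}$, and take a subpath. We follow a crossing through three phases.

*One long step.* Here $\nu_n<0$ and $\nu_p\ge h^2\mu_p/2$, while $\nu_i\le\mu_{p-1}+o(1)$ for $i<p$. So $p$ blocks, $t\mu_p\approx\beta y_p/(y_p-1)$, and $\omega\approx1$. By (3.4), $y_p^+\approx\gamma y_p$, so $y_p^+\le1-3\beta/4$. Also

$$y_n^+\approx y_n+R\,t\mu_p(1-y_n).$$

This is less than $2R/h$ where $y_p=1+h$. It exceeds $\beta^2R/(3h^2)>2R/(h\gamma^2)$ where $y_p=1+h^2$. Hence there is an integer $J=\log R/\log(1/\gamma)+O(1)$, and a subpath on which the range of the new $y_n$ is $[\gamma^{-J+1/2},\gamma^{-J-1/2}]$.

*$J$ short steps.* By induction, each of the next $J$ iterations begins with $y_n\ge\gamma^{-1/3}$, is blocked by $n$, and has $t\le C/\mu_n$. Indeed, each multiplies $y_n$ by $\gamma(\omega+o(1))$, and the product of the factors $\omega$ is $1+O(J/R)\approx1$. Meanwhile $y_p$ changes by $O(J/R)$, so it stays below $1-\beta/2$.

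At the end $y_n$ takes values $\approx\gamma^{1/2}$ and $\approx\gamma^{-1/2}$. So $\nu_n$ takes a negative value and a value above $\mu_p$. We keep a subpath on which the range of $\nu_n$ is $[\beta\mu_p/2,\beta\mu_p]$. There $y_n\approx1$.

*A second long step.* Now $\nu_p<0$, so $n$ blocks and $t\mu_p$ has range $[1,2]$. We get

$$y_n^+\approx\gamma,\qquad y_p^+\approx1+(t\mu_p-1)(1-y_p).$$

Thus $y_p^+<1+h^2$ where $t\mu_p=1$, and $y_p^+>1+h$ where $t\mu_p=2$. A subpath is again a crossing.

Repeating this gives nested compact intervals of the initial path. The run from a common point repeats the three phases for ever. Each round takes $J+2$ iterations, whose steps add up to at most $C/\mu_p$. By (2.4), it lowers $\log s_1$ by at most $C\mu_1/\mu_p$. ∎

## 4. RANDOM PARAMETERS

The runs of Theorem 3.3 depend on $y_n$ landing very close to $1$. We now show that noise makes such landings rare, and that every ratio is then replaced by its logarithm.

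The initial point is fixed, strictly feasible and close to $x^*$. Let the $\gamma_k$ be independent, with a common density on $[\gamma',\gamma'']$ bounded by $D$. The interval may be as short as one likes. Put

$$\ell=\mathbb E\log(1/\gamma_k),\qquad K=\min_j\kappa_j,\qquad \Lambda=2+D\log\kappa,\qquad \eta=\frac{\log\Lambda}{\log K}.$$

Up to the end of Theorem 4.1 we assume

$$K\ge\Lambda^{C_0},\tag{4.1}$$

where $C_0=C_0(n,\gamma',\gamma'')\ge20n$ is large. Then $\eta\le1/C_0$ is small and $\Lambda\ge C_0\log2$ is large. Put $\theta=\Lambda^{-10n}$, so that $K\ge\theta^{-2}$.

All statements concern large $k$. By Lemma 3.2, we then have $c\le y_i\le C\kappa$ for $i\ge2$, $s_1\sim\sigma$ and $\nu_1=\mu_1+o(1)$. For $i\ge2$ define

$$y_i^*=\frac{\mu_i}{\mu_i-2\mu_1}\in\Big(1,\,1+\frac3K\Big],\qquad w_i=y_i-y_i^*.$$

The index $i\ge2$ is *clear* if $|w_i|\ge\theta/8$, which implies $|y_i-1|\ge\theta/9$. The index $1$ is always clear.

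**Lemma 4.1.** *Suppose that the blocking index $b$ is clear. Then $t\mu_i\le C\theta$ for $i<b$. The increment $\Delta\log s_1$ equals $\log\gamma_k$ if $b=1$, and is $O(\theta)$ otherwise. For $i\ge2$,*

$$\Delta\log y_i=\begin{cases}O(\theta)&\text{if } i<b,\\ \log\gamma_k+O(\theta)&\text{if } i=b,\\ \log(\mu_i/\mu_b)+O(\log\Lambda)&\text{if } i>b\text{ and } i\text{ is clear.}\end{cases}$$

*Proof.* Since $\nu_b\ge\mu_1-o(1)$, (3.3) gives $y_b>1$. As $b$ is clear, $c\theta\mu_b\le\nu\le2\mu_b$, so $c\le t\mu_b\le C/\theta$. For $i<b$ this yields $t\mu_i\le C/(K\theta)\le C\theta$. In particular $\omega=1+O(\theta)$ if $b\ge2$. The claims on $s_1$ and on $i\le b$ now follow from (2.4) and (3.4).

If $i>b$ is clear, then $y_i<1$, since otherwise $\nu_i\ge c\theta K\mu_b>\nu$. So $y_i\ge c$ and $\theta/9\le1-y_i\le1$. By (3.4), $y_i^+$ lies between $c\theta\mu_i/\mu_b$ and $C\mu_i/(\theta\mu_b)$. ∎

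**Lemma 4.2.** *Let $j\ge2$. If each of $M$ consecutive iterations is blocked by a clear index at least $j$, then $M+1\le\Lambda^{2(n-j+1)}$.*

*Proof.* We use downward induction, the case $j=n+1$ being empty. Between two iterations blocked by $j$ there are fewer than $\Lambda^{2(n-j)}$ others, and each changes $\log y_j$ by $O(\theta)$. So $\log y_j$ falls by at least $\frac12\log(1/\gamma'')$ from one iteration blocked by $j$ to the next.

At those iterations $1<y_j\le C\kappa$. Their number is therefore at most $C\log\kappa\le\Lambda^2-1$. They divide the others into at most $\Lambda^2$ groups, and the induction hypothesis applies to each. ∎

The choice of $y_i^*$ gives $y_i^*+t\mu_i(1-y_i^*)=y_i^*(1-2t\mu_1)$. Subtracting $y_i^*$ from (3.4), we obtain

$$w_i^+=\omega\,[\,(1-t\mu_i)w_i-y_i^*t^2\mu_1^2\,]+o(1).\tag{4.2}$$

The bracket is a quadratic polynomial in $1-\gamma_k$. Its coefficients

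$$w_i,\qquad -\mu_iw_i/\nu,\qquad -y_i^*\mu_1^2/\nu^2$$

are determined by $x^k$. We say that an *accident* occurs if, for some $i\ge2$, the modulus of the bracket is less than $\theta$ times the largest modulus of these coefficients.

Given the past, an accident has probability at most $CD\sqrt\theta$. To see this, let a quadratic have largest coefficient of modulus $1$, and have modulus less than $\theta$ on a subset of $[0,1]$ of measure $\xi$. That subset contains three points at mutual distance at least $\xi/3$. Lagrange interpolation at these points gives $1\le C\theta/\xi^2$.

**Lemma 4.3.** *If no accident occurs in the $\lceil n\Lambda^{2n}\rceil$ iterations before $x^k$, then all indices are clear at $x^k$.*

*Proof.* Let $i\ge2$, and suppose that all indices above $i$ are clear from some moment of this period until its end. We show that the same holds for $i$ at most $\Lambda^{2n}$ iterations later. The lemma follows by taking $i=n,\dots,2$.

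Consider an iteration blocked by an index at most $i$. By (3.3) and $1-1/y\le|y-1|$, we have $\nu\le\mu_i(|w_i|+4/K)$. Also $\nu\le\mu_i+o(1)$. The last two coefficients therefore have moduli at least $\min(1/2,K|w_i|/8)$ and $(\mu_1/\mu_i)^2$ respectively.

There is no accident, $\omega\ge1$ and $\theta K\ge64$. Giving up a factor $2$ to absorb the $o(1)$ in (4.2), we find

$$|w_i^+|\ge\max\Big\{\min\Big(\frac\theta4,\;4|w_i|\Big),\ \frac\theta2\Big(\frac{\mu_1}{\mu_i}\Big)^2\Big\}.\tag{4.3}$$

By Lemma 4.2, such an iteration occurs at least once in every $\Lambda^{2(n-i)}$. Each intermediate iteration has $t\mu_i\le C\theta$, so that

$$|w_i^+|\ge(1-C\theta)|w_i|-C\theta^2(\mu_1/\mu_i)^2.$$

As $\theta\Lambda^{2n}$ is small, the intermediate iterations together remove at most half of the value reached in (4.3).

Hence, from one application of (4.3) to the next, a lower bound for $|w_i|$ starts at $\theta/(4\kappa^2)$ and doubles until it reaches $\theta/8$. This takes at most $C\log\kappa\le\Lambda^2$ applications. From then on $|w_i|\ge\theta/8$ at every iterate of the period. ∎

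**Theorem 4.1.** *With random $\gamma_k$ as above, and under (4.1), almost surely both $\underline N$ and $\overline N$ are equal to*

$$(1+O(\eta))\,\frac{\log\kappa_1\,\log\kappa_2\cdots\log\kappa_{n-1}}{\ell^{\,n}}.$$

*Proof.* We use the strong law of large numbers for bounded martingale differences: their averages tend to zero almost surely. It shows that, for large $k$, the proportion of accidents among the first $k$ iterations is at most $CD\sqrt\theta\le C\Lambda^{1-5n}$.

By Lemma 4.3, the proportion of iterations at which some index is not clear is at most $C\Lambda^{1-3n}$. Each of these changes $\log s_1$ and $\log y_j$, $j\ge2$, by $O(\Lambda)$. Their contribution to the average increments is thus $O(\Lambda^{-2n})$.

Let $F_b$ be the proportion of the first $k$ iterations at which all indices are clear and $b$ blocks. Membership in this class is decided before $\gamma_k$ is drawn. By the same strong law, the sum of the $\log\gamma_k$ over the class is $-\ell F_bk+o(k)$.

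We now sum the increments in Lemma 4.1, using that $\log y_j$ is bounded for $j\ge2$. For large $k$,

$$\ell F_j=(1+O(\eta))\sum_{b<j}F_b\log(\mu_j/\mu_b)+O(\Lambda^{-2n}),\qquad j\ge2,\tag{4.4}$$

$$\sum_jF_j=1+O(\Lambda^{-2n}),\qquad \frac1k\log\frac1{s_1^k}=\ell F_1+O(\Lambda^{-2n}).\tag{4.5}$$

Put $P_j=\prod_{i<j}(\log\kappa_i)/\ell$, with $P_1=1$. Then $P_{j-1}\log(\mu_j/\mu_{j-1})=\ell P_j$. For $b<j-1$,

$$P_b\log(\mu_j/\mu_b)=P_b\sum_{i=b}^{j-1}\log\kappa_i=O(P_j/\log K)=O(\eta P_j).$$

Induction in (4.4) therefore gives

$$F_j=P_j\,[\,(1+O(\eta))F_1+O(\Lambda^{-2n})\,].$$

Moreover $\sum_jP_j=(1+O(\eta))P_n$, and $P_n\Lambda^{-2n}=O(1/\Lambda)=O(\eta)$. The first relation in (4.5) now gives $F_1=(1+O(\eta))/P_n$. The second gives $k/\log(1/s_1^k)=(1+O(\eta))P_n/\ell$. ∎

The formula depends neither on $\rho$ nor on the angles between the constraints.

If we randomize the deflection instead, the separation hypothesis (4.1) can be dropped, at the price of a larger power of the logarithm.

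**Theorem 4.2.** *Let $\gamma_k=\gamma$, and let the $u_k\in[1,B]$ be independent with $\mathbb P(u_k\ge v)=1/v$ for $1\le v\le B$. Put $L=1+\log\kappa$. There is $C_1=C_1(\gamma)$ such that, for any positive rates and any $B\ge(C_1L)^{2^n}$, almost surely*

$$\overline N\le(C_1L)^{2^n}.$$

*Proof.* Put $U_{n+1}=1$ and $U_j=C_1LU_{j+1}^2$, so that $U_1=(C_1L)^{2^n-1}$. By (3.2), it suffices to show that $\mu_1T_k/k\ge1/U_1$ for all large $k$. Suppose that this fails for some large $k$.

Let $G_j$ be the proportion of the first $k$ iterations at which $y_i\le U_j$ for all $i\ge j$. We prove $G_j\ge1/U_j$ for $j=n+1,\dots,2$, beginning with $G_{n+1}=1$.

Assume the bound for $j+1$. Call an iteration *favourable* if it is counted in $G_{j+1}$ and $U_{j+1}\le u<2U_{j+1}$. By the strong law, the favourable iterations have proportion at least $1/(3U_{j+1}^2)$. By (3.3) they satisfy $\nu\le\mu_j+o(1)$, and so $t\mu_j\ge c$.

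Put $U=\gamma U_j/2$, $V=\log_+(y_j/U)$ and $\tilde y=y_j+t\mu_j(u-y_j)$. By (3.4), passing from $\tilde y$ to $y_j^+$ raises $V$ by at most $Ct\mu_1$, which is at most $C/U_1$ on average. Passing from $y_j$ to $\tilde y$ can raise $V$ only if $u>y_j$ and $\tilde y>U$, and then $\tilde y\le(1+\kappa)u$. We record three facts about this passage.

- The rises with $u>U$ contribute on average at most $\mathbb E[\log((1+\kappa)u/U);\,u>U]+o(1)\le CL/U$.
- A rise with $u\le U$ is at most $CL$, and it requires $t\mu_j>1$. Then $\nu_i<(1-\gamma)\mu_i$ for all $i\ge j$, so (3.3) gives $y_i\le2u/\gamma\le U_j$. The iteration is therefore counted in $G_j$.
- A favourable iteration not counted in $G_j$ has $y_j>U_j\ge2u$ and $V\ge\log2$. It lowers $V$ by at least $c$.

Since $V\ge0$, these facts imply

$$\frac{c}{U_{j+1}^2}\le CL\,G_j+\frac{CL}{U_j}.$$

The left side equals $cC_1L/U_j$. So $G_j\ge1/U_j$ if $C_1$ is large.

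Finally, the favourable iterations for $j=1$ give $\mu_1T_k/k\ge c/U_2^2\ge1/U_1$, a contradiction. ∎

As $\rho>0$ is arbitrary, the largest deflection parameter $\rho B$ can be kept below the bound required in [1].

## 5. ZERO MULTIPLIERS

When all the multipliers are positive, well chosen weights would make the ratios equal to one. When a multiplier vanishes, no continuous weights can do this. In the following case the second stage changes the order of the error. In this section all constants may depend on the data.

**Theorem 5.1.** *Let $f$ be $C^2$, and let $\lambda_1^*=\dots=\lambda_{n-1}^*=0<\lambda_n^*$. Suppose that $v^T\nabla^2f(x^*)v>0$ for every $v\ne0$ with $a_n^Tv=0$ and $a_i^Tv\le0$, $i<n$.*

*(a) Every strictly feasible sequence $x^{k+1}=x^k+t_kd_0(x^k)$, $t_k>0$, converging to $x^*$ satisfies $|x^k-x^*|\ge c/k$ for large $k$.*

*(b) Every run of the original algorithm converging to $x^*$ satisfies $|x^k-x^*|\le\exp(-c\sqrt k)$ for large $k$.*

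*Proof.* By (2.3),

$$W(\lambda_0-\lambda^*)=-A^T(\nabla f+A\lambda^*)-\operatorname{diag}(r_is_i)\lambda^*,$$

so $\lambda_0=\lambda^*+O(\sigma)$.

(a) As in Theorem 3.1, the steps are bounded. Since $s_n-s_n^+\ge c\,ts_n$, the series $\sum t_ks_n^k$ converges. The sum $S=s_1+\dots+s_{n-1}$ satisfies $S^+\ge S(1-Ct(S+s_n))$. Hence

$$1/S^+\le(1+Cts_n)/S+C,$$

and $1/S^k\le Ck$.

(b) Put $F=f(x)-f(x^*)$. Taylor's formula and the second order condition give

$$F\asymp\nabla f(x)^T(x-x^*)\asymp s_n+\sigma^2.$$

By (2.1), $|d_0|\asymp\sum_{i\le n}|\lambda_{0i}|s_i\lesssim F$, and $\lambda_{0i}=O(|d_0|)$ for $i>n$. Multiplying $\nabla f=-d_0-A\lambda_0$ by $x-x^*$ then shows that $F\lesssim|d_0|$. Thus $|d_0|\asymp F$ and $q\asymp F^2$. By (2.1) and the Cauchy-Schwarz inequality,

$$-\nabla f^Td_0=|d_0|^2+\sum_ir_i\lambda_{0i}^2s_i\gtrsim F^2/\sigma\gtrsim F^{3/2}.$$

By (2.3), $d-d_0$ and $\lambda-\lambda_0$ are $O(F^2)$. Consequently

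$$-\nabla f^Td\gtrsim F^{3/2},\qquad |d|\lesssim F,\qquad \nu_i\le CF^{1/2}\quad(i\ne n).$$

Put $t_*=c_1F^{-1/2}$, with $c_1$ a small constant. On $[0,t_*]$ the derivative of $f(x+td)$ is at most $-cF^{3/2}$, and only constraint $n$ can limit the step. If $\tau\ge t_*$, then $F^+\le(1-c)F$. Otherwise $t=\tau$, $s_n^+=\gamma s_n$ and $\nu_n>0$, which implies $s_n\gtrsim F^2$.

Since always $s_n\lesssim F$, the second case cannot occur $C\log(1/F)$ times in a row unless $F$ is halved meanwhile. So $\log(1/F)$ gains a fixed amount in every $C\log(1/F)$ iterations, and it is at least $c\sqrt k$ at iteration $k$. Finally, $|x-x^*|\lesssim F^{1/2}$. ∎

If $f$ is convex, its small sublevel sets in the feasible region lie close to $x^*$. The proof of (b) then also gives convergence from all strictly feasible points near $x^*$.

## 6. AN EXAMPLE

Take unit weights, $n\ge3$, and the linear program

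$$\min\ x_1+Rx_2+\dots+R^{n-1}x_n\quad\text{subject to}\quad x\ge0.$$

All the ratios equal $R$. Table 6.1 gives the cost as $R\to\infty$. Its entries come from the theorems above; no numerical experiments were made.

| Method | Cost |
|---|---|
| First stage only, any feasible steps | at least $R^{n-1}-1$ |
| Original algorithm, worst initial point | of order $R^{n-2}\log R$ |
| Two stages, random $\gamma_k$, any strictly feasible initial point near $0$ | $(1+o(1))\,\ell^{-n}(\log R)^{n-1}$, almost surely |

Table 6.1

The constant $C_0$ supplied by our proof is large, so the last line should be read as an asymptotic statement. We have not proved that it holds for constant $\gamma$ and almost every initial point, and Theorem 3.3 shows that it cannot hold for all of them. Solutions other than vertices, and curved constraints, are not treated here.
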